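# The Instance-Optimal Latency of Beam Alignment from Received Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** In beam alignment (BA), a transmitter must find the strongest of $K$ orthogonal beams from noisy reports of received power. It may probe with any combination of beams. We determine the optimal expected number of probes, up to absolute constants, for every multipath channel whose signal-to-noise ratio (SNR) before beamforming is at most 0 dB and every risk $\delta\le\min\{0.1,1/\ln K\}$. The answer is an explicit functional of the sorted beam amplitudes. It is the sum of the classical best-arm complexity, the cost of finding a first path, and an integral that describes the growth of a learned reference beam. The lower bound holds for all adaptive probing rules under the exact law of the received power. The matching algorithm, *Grow-and-Eliminate* (G&E), is tuned to the sorted amplitudes but is correct on every channel. An untuned version loses a polylogarithmic factor. At low SNR, additional paths can make alignment faster, by a factor as large as $K/\ln K$ over any method that probes boundedly many beams at a time.

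## I. Introduction

A millimeter-wave link carries little data until a strong beam has been found, so the length of the search is a basic overhead. Liu *et al.* [2] compared exhaustive and hierarchical search through their error exponents. Chiu *et al.* [3] analyzed adaptive search for a single path. Hassanieh *et al.* [4] used randomly combined beams to handle several paths without phase information.

Wei, Zhong and Tan [1] posed BA as fixed-confidence pure exploration. Building on Track-and-Stop [5], they exploited two features: a sum of beams can be probed in one slot, and the noise in the received power depends on its mean. Their lower bound optimizes over single beams only, their upper bound is asymptotic in $\delta$, and the two are not shown to match. Other bandit approaches use unimodality [6] or a fixed hierarchy [7]. This leaves open the question behind [1]: on a given multipath channel, how fast can alignment be when beams may be combined?

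Two lines of bandit theory come closest. For ordinary Gaussian arms, Aronow, Kallus and Lopatto [8] recently determined the instance-wise complexity defined by Chen and Li [9]. There, sampling one arm does not affect the quality of the samples from another. For quadratic rewards on the unit ball, Lattimore and Hao [10] showed that a partly learned direction accelerates further learning, and Rajaraman *et al.* [11] bounded such burn-in periods by integrals. These bounds are worst-case over a sphere and hold up to logarithmic factors. The idea of growing a reference comes from [10], and our integral is in the spirit of [11].

This paper answers the question for each channel separately. First, we give a formula for the latency. It involves the weak $\ell_4$ norm of the channel, which appears neither in gap-based bounds nor in bounds over a sphere. Second, we prove that no algorithm beats the formula. The main step bounds the gain of any beam that can be formed from a given amount of received energy. Third, we attain the formula.

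Section II contains the model and the lower bound, and Section III the algorithm. Section IV evaluates the formula on examples, and Section V concludes. The longer proofs are in the appendices.

## II. Problem Formulation

The symbols $c,C,O(\cdot),\lesssim,\asymp$ refer to absolute constants.

### A. System Model

A base station with $K\ge2$ antennas has an orthonormal codebook $\mathbf f_1,\dots,\mathbf f_K$, such as the DFT codebook. For a channel $\mathbf h$, transmit power $P_{\rm tx}$ and noise power $N_0$, put $\theta_j=\sqrt{P_{\rm tx}/N_0}\,\mathbf f_j^{\mathrm H}\mathbf h$. In slot $t$ the base station sends a pilot on $\sum_jx_{t,j}\mathbf f_j$, where $x_t\in\mathbb C^K$ and $\|x_t\|\le1$. It observes the normalized power
$$Y_t=|x_t^{\mathrm H}\theta+Z_t|^2,\qquad Z_t\sim\mathcal{CN}(0,1)\text{ i.i.d.}$$
This is the observation model of [1] before its Gaussian approximation. The vector $\theta$ is arbitrary, so off-grid paths and diffuse scattering are included. The SNR before beamforming is $\rho=\|\theta\|^2/K$.

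### B. Problem Setup

An algorithm chooses probes adaptively, stops at a time $\tau$, and names a beam. It is *$\delta$-PAC* if, on every channel with a unique best beam $\arg\max_j|\theta_j|$, it stops almost surely and errs with probability at most $\delta$.

Fix $\vartheta\in\mathbb C^K$ whose amplitudes $a_k=|\vartheta_k|$ satisfy $a_1>a_2\ge\dots\ge a_K$. We call $(a_k)$ the *profile* and the $k$th entry *path $k$*. To rule out algorithms that have the answer built in, we randomize positions and signs:
$$\theta_{\pi(k)}=\sigma_k\vartheta_k, \tag{1}$$
where $\pi$ is a uniform permutation and the $\sigma_k$ are independent uniform signs. As in [8], [9], the *optimal latency* $T^*(\vartheta,\delta)$ is the infimum of $\mathbb E\tau$ under (1) over all $\delta$-PAC algorithms.

Let $\ell=\ln(1/\delta)$, $\Delta_k=a_1-a_k$ for $k\ge2$, and $\Delta_1=\Delta_2$. Define
$$H=\sum_k\Delta_k^{-2},\qquad B=H\ell,\qquad M_k=\sum_{j\le k}a_j^2,\qquad \varphi(s)=\max_k M_k\min\{1,sa_k^2\}.$$
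The latency formula is
$$\boxed{T=B+\min_{k:\,a_k>0}\left\{\frac{K}{ka_k^4}+\Psi(a_k^2)\right\},\qquad \Psi(\beta)=\int_0^B\frac{dS}{\beta+\varphi(S/K)}.} \tag{2}$$

Here $B$ is the classical cost of separating Gaussian arms with means $a_k$. Finding a first beam of power about $a_k^2$ takes $K/(ka_k^4)$ slots. Once energy $S$ has been received, the paths found so far can be combined into a beam of power about $a_k^2+\varphi(S/K)$. That power is the rate at which further energy arrives, and the search ends when $S\approx B$.

Let $W=\max_kka_k^4$. Since $a_j^2\le\sqrt{W/j}$, we have $M_k\le2\sqrt{kW}$. Applying this also to the first $k$ paths alone gives
$$a_k^2M_k\le2\max_{j\le k}ja_j^4,\qquad \varphi(s)\le2Ws,\qquad \rho\le2\sqrt{W/K}. \tag{3}$$
The function $\varphi$ is continuous and nondecreasing, and $\varphi(\lambda s)\le\lambda\varphi(s)$ for $\lambda\ge1$. Also $H\ge K/a_1^2$, so taking $k=1$ in (2) gives
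$$B\le T\le3B/\min\{1,a_1^2\}. \tag{4}$$

### C. Lower Bound on the Time Complexity

**Theorem 1.** *For every $\vartheta$ and every $\delta\le0.1$, we have $T^*(\vartheta,\delta)\ge cT$.*

The proof is in Appendix C. It rests on the following lemma, in which $w_t=w_t(\theta)=\min\{1,|x_t^{\mathrm H}\theta|^2\}$.

**Lemma 1.** *There is an absolute $c_0\in(0,1]$ with the following property. Draw $\theta$ from (1) and run any adaptive procedure for $n$ slots. Let $\beta,s>0$ satisfy*

1. *$\beta\ge\sqrt{W/K}$, and $ka_k^4\le c_0K/n$ whenever $a_k^2>\beta$;*
2. *$\beta n\le Ks$ and $\mathbb E\sum_{t\le n}w_t\le Ks$.*

*Then every positive semidefinite matrix $Q$ of trace at most one that is computed from the observations satisfies*
$$\mathbb P\big(\theta^{\mathrm H}Q\theta>C(\beta+\varphi(s))\big)\le0.05.$$

*Proof.* See Appendix B. ∎

## III. The Algorithm: Grow-and-Eliminate

Lemmas 2–5 of this section are proved in Appendix D.

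### A. A Baseline Algorithm

A *score oracle of price $\gamma$* concerns scores $g_j$ that are a common nondecreasing function of $|\theta_j|$. Given $j$, $\epsilon\le1$ and $\eta\le1/2$, it estimates $g_j$ within $\epsilon$, with probability at least $1-\eta$, from $O(\gamma\epsilon^{-2}\ln(1/\eta))$ fresh slots. Taking medians shows that it suffices to do this for $\eta=1/4$.

Probing beam $j$ alone gives an oracle of price 1 for $g_j=\sqrt{1+|\theta_j|^2}$. Indeed, $Y$ has mean $g_j^2$ and variance at most $2g_j^2$, and the sample mean satisfies $|\sqrt{\bar Y}-g_j|\le|\bar Y-g_j^2|/g_j$. We call this the *single-beam oracle*. When $a_1\ge1$, its score gaps are at least $\Delta_k/3$.

We use median elimination [12] and exponential-gap elimination [13] in the following form.

**Lemma 2.** *Consider a set $S$ of beams, an oracle of price $\gamma$, and $\eta\le0.1$.*

*(i) With probability at least $1-\eta$, a beam within $\epsilon$ of the top score can be found in $O(\gamma|S|\epsilon^{-2}\ln(1/\eta))$ slots.*

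*(ii) There is a procedure* Eliminate*, with a parameter $\epsilon_0\le1$, that returns a beam other than the best of $S$ with probability at most $\eta$. Suppose that $S$ contains path 1, the score gaps are at least $\Delta_k/3$, and $\epsilon_0\asymp\min\{1,\sqrt K\Delta_2\}$. Then, with probability at least $0.99-\eta$, it returns path 1 within $O(\gamma(|S|+H)(\ln(1/\eta)+\ln\ln3K))$ slots.*

### B. G&E

At low SNR, G&E has two phases. Phase I builds a strong reference beam $r$. Phase II runs Eliminate, measuring each beam through its interference with $r$.

*1) Using a reference.* Let $r$ be a unit vector, $u=r^{\mathrm H}\theta$ and $P\le1$. To *calibrate $r$ at level $P$*, compute an estimate $\hat\mu$ of $|u|^2$, and abort if $\hat\mu<P/2$. The calibration is *accurate* if $\big|\hat\mu-|u|^2\big|\le(P+|u|^2)/10$.

**Lemma 3.** *On every channel, $O(P^{-2}\ln(1/\eta))$ slots give an accurate calibration with probability at least $1-\eta$. An accurate calibration does not abort if $|u|^2\ge P$. After an accurate calibration that does not abort, $\kappa=\bar u/\sqrt{\hat\mu}$ satisfies $0.8\le|\kappa|\le1.2$, and:*

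*(i) for $\epsilon\le1$, $O(1/(P\epsilon^2))$ slots give an estimate of $\kappa\theta_j$ with $L^4$ error at most $\epsilon(1+|\theta_j|)$;*

*(ii) there is an oracle of price $1/P$ for $g_j=\min\{2,|\kappa\theta_j|\}$.*

*2) Strengthening a reference.* The procedure Grow$(p,b,q)$ uses a calibrated reference and a small absolute constant $c_2$. It is a form of sequential thresholding [14].

1. Activate each beam independently with probability $p$.
2. For $h=1,\dots,h_0=\lceil\log_2(2K/q)\rceil$, estimate $\kappa\theta_j$ for each active beam with $L^4$ error at most $c_2b2^{-h/2}$. Deactivate the beam if its estimate has modulus below $b/2$.
3. Estimate the survivors afresh with $L^4$ error at most $c_2b$. Return $\hat z/\|\hat z\|$, where $\hat z$ holds these estimates and is zero elsewhere. Abort if $\hat z=0$.

**Lemma 4.** *Let $a_1\le1$ and $b^2\le\beta\le1$, and let the calibration at level $P$ be accurate. Suppose that*
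$$\#\{k:a_k>b/4\}\le q<2K,\qquad p\!\!\sum_{k:\,b^2\le a_k^2\le\beta}\!\!a_k^2\ge\Phi,\qquad pqb^2\le2^{13}\Phi. \tag{5}$$
*Then* Grow *uses $O(pK/(Pb^2))$ slots in expectation. With probability at least $1-C\beta/\Phi$, its output $r'$ satisfies $|r'^{\mathrm H}\theta|^2\ge\Phi/8$.*

*3) Screening.* When $a_1$ is large, no reference is needed, but even one probe per beam may be too many. Phase I then makes a short list.

**Lemma 5.** *There is a procedure* Screen$(A,\eta)$ *that returns a list of beams or aborts. On any channel whose best beam has amplitude at least $A$, it returns a list omitting that beam with probability at most $\eta$. If $4\le A\le a_1$ and $\mu=(1+\rho)K/A^2$, it aborts with probability at most $0.01$, its expected list size is $O(\mu)$, and its expected cost is $O(\mu(\ln(1/\eta)+\ln\ln3K))$.*

*4) One attempt.* An attempt with risk $\eta$ is tuned to the profile. It uses no knowledge of positions or phases.

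- **If $a_1\le1$:** find a seed beam by Lemma 2(i), and alternate calibration and Grow on the schedule of Section III-C. Then calibrate the final reference and run Eliminate on all beams with the oracle of Lemma 3, each with risk $\eta/2$.
- **If $1<a_1<16$:** run Eliminate on all beams with the single-beam oracle.
- **If $a_1\ge16$:** take $A\in[a_1/4,a_1/2]$. Run Screen, and then run Eliminate on the list with the single-beam oracle. Estimate the winner's score within 1, and accept only if the estimate is at least $A+2$. Each of these three steps has risk $\eta/3$.

Whatever its tuning, an attempt gives a wrong answer with probability at most $\eta$ on *every* channel. In the first two cases this follows from Lemmas 2 and 3, which hold for any reference. In the third case it follows from Lemmas 2 and 5 if some amplitude is at least $A$. Otherwise all scores are below $A+1$, and the final check rejects with probability at least $1-\eta/3$.

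### C. Time Complexity Analysis of G&E

**Theorem 2.** *For every profile and every $\delta\le\min\{0.1,1/\ln K\}$, there is a $\delta$-PAC algorithm with $\mathbb E_\theta\tau\le C(1+\rho)T$ on all channels $\theta$ with that profile. Consequently, whenever $\rho\le1$,*
$$T^*(\vartheta,\delta)\asymp T.$$

The condition on $\delta$ allows $\delta=0.1$, the value used in [1], for all $K\le22000$.

*Proof.* Note that $\ln\ln3K\lesssim\ell$. We claim that, on the given profile, an attempt with $\eta\le\delta/4$ answers within $C(1+\rho)T\ln(1/\eta)/\ell$ slots with probability at least $3/4$.

Granting the claim, run attempts $\nu=1,2,\dots$ with risks $\delta2^{-\nu-1}$, and cut each off at this bound. The total risk is at most $\delta/2$, and the expected cost is $O((1+\rho)T\sum_\nu\nu4^{-\nu})$.

To ensure stopping on other channels, give every second slot to an exhaustive sweep. Its round $h$ estimates all single-beam scores within $2^{-h}$, each with risk $\delta/(4Kh^2)$, and it stops when one estimate leads by more than $2^{1-h}$. The sweep has risk below $\delta/2$, and it stops almost surely by the Borel–Cantelli lemma.

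It remains to prove the claim. For $1<a_1<16$, it follows from Lemma 2 and $K\le256H$. For $a_1\ge16$, it follows from Lemmas 2 and 5 and Markov's inequality, because $\mu\lesssim(1+\rho)H$ and the best score exceeds $A+4$. Assume now that $a_1\le1$.

*Seed.* Let $k$ be the smallest index with $K/(ka_k^4)\le8T$, and put $\beta=a_k^2$. The minimizer in (2) satisfies this inequality, so $\Psi(\beta)\le T$.

Draw $\lceil5K/k\rceil$ beams uniformly at random. They include one of the top $k$ with probability at least $1-e^{-5}$. Apply Lemma 2(i) with the single-beam oracle, accuracy $\beta/6$ and risk $0.01$. All scores are at most $\sqrt2$, so with probability at least $0.98$ this gives a beam of power at least $\beta/2$. The cost is $O(K/(k\beta^2))=O(T)$.

*Schedule.* Let $\Phi_*=\min\{1,\varphi(B/K)\}$, and let $i_0\ge4$ be a large absolute integer. There is one step for each $i\ge i_0$ with $2^i\beta\le\Phi_*$. Let $s_i\le B/K$ be the least solution of $\varphi(s_i)=2^i\beta$, and put $\Phi_i=2^{i-1}\beta$.

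From $\Psi(\beta)\le T$ we get $Ks_i\le T(\beta+\varphi(s_i))\le4T\Phi_i$. By (3) and the choice of $k$,
$$s_ia_j^2M_j<\frac{Ks_i}{4T}\le\Phi_i\qquad\text{for all }j<k. \tag{6}$$
Let $j$ attain the maximum in $\varphi(s_i)$, and put $p'=\min\{1,s_ia_j^2\}$. Then $p'M_j=2\Phi_i$. By (6), $j\ge k$ and $p'M_{k-1}\le\Phi_i$. Hence
$$p'\sum_{l=k}^ja_l^2\ge\Phi_i.$$

Round $p'$ up to a power of two $p$, and round $a_j$ down to a power of two $b$. Round $q'=\#\{l:a_l>b/4\}$ up to a power of two $q$. Since $q'b^2\le16M_{q'}$ and $a_{q'}>a_j/8$,
$$pqb^2\le2^{12}M_{q'}\min\{1,s_ia_{q'}^2\}\le2^{13}\Phi_i.$$
Thus (5) holds with $\Phi=\Phi_i$. Step $i$ calibrates the current reference at level $P_i=2^{i-i_0-1}\beta$ with risk $2^{-i}$, and then runs Grow$(p,b,q)$.

*Success and cost of Phase I.* The seed has power at least $P_{i_0}$, and $\Phi_i/8\ge P_{i+1}$. By Lemmas 3 and 4, all steps succeed except with probability $\sum_{i\ge i_0}C2^{-i}\le0.02$.

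The calibrations cost $O(\sum_ii/P_i^2)=O(\beta^{-2})=O(T)$. Set $s_{i_0-1}=0$. The bound $\varphi(\lambda s)\le\lambda\varphi(s)$ gives $s_i\ge2s_{i-1}$. Provided nothing has failed earlier, the expected cost of Grow in step $i$ is therefore at most a constant times
$$\frac{Ks_i}{\varphi(s_i)}\le4\int_{Ks_{i-1}}^{Ks_i}\frac{dS}{\beta+\varphi(S/K)}.$$
These terms sum to at most $4T$. By Markov's inequality, Phase I succeeds within $O(T)$ slots with probability at least $0.9$.

*Phase II.* Calibrate at level $P=P_{I+1}$, where $I$ is the last step, or at $P=\beta/2$ if there was no step. In both cases $P\gtrsim\beta+\Phi_*$. Since $B/K\ge a_1^{-2}$, we have $\Phi_*\ge a_1^2$, so $1/P\lesssim H$. Also $K\le H$. Calibration and elimination thus cost $O(H\ln(1/\eta)/P)$, and
$$\frac BP\lesssim B+\frac{B}{\beta+\varphi(B/K)}\le B+\Psi(\beta)\le2T.$$
Phase II fails with probability at most $\eta+0.01$, which proves the claim. ∎

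**Corollary 1.** *For $\delta$ as in Theorem 2, a single $\delta$-PAC algorithm, given only $K$ and $\delta$, satisfies $\mathbb E_\theta\tau\le CT\ln^C(KT)$ on every channel with $\rho\le1$.*

*Proof.* Let $(p,b,q)$ be the parameters of the last step $I$. The conditions (5) are homogeneous in $(p,\Phi)$, so step $i$ may use $(2^{i-I}p,b,q)$ instead. Each of the $O(\ln T)$ steps then costs $O(T)$.

An attempt is now specified by its case and by $k,\beta,2^I,p,b,q,\epsilon_0,A$. At constant cost these can all be taken to be powers of two. They lie in $[(KT)^{-C},(KT)^C]$, because $\beta^2\ge1/(8T)$, $p\ge\beta/K$, $b^2\ge\beta/(4T)$, $\Delta_2^2\ge1/T$ and $A^2\le K$.

In stage $\nu$, run all $N_\nu=(\nu+\ln K)^{O(1)}$ attempts with parameters in $[(K2^\nu)^{-C},(K2^\nu)^C]$. Give each $2^\nu$ slots and risk $\delta/(4\nu^2N_\nu)$. Once $2^\nu\ge CT\ln^C(KT)$, each stage answers with probability at least $3/4$. Summing over stages, and interleaving the sweep as before, gives the result. ∎

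## IV. Example Scenarios

We evaluate (2) analytically. For comparison, Step 1 of Appendix C shows that a $\delta$-PAC algorithm whose probes combine at most $J$ beams, as the super arms of [1] do, must have
$$\mathbb E\tau\gtrsim B/\min\{1,Ja_1^2\}. \tag{7}$$

*Scenario 1: $L$ comparable paths.* Let $a_1=2a$ and $a_2=\dots=a_L=a\le1/2$, with all other amplitudes zero. Then $B\asymp K\ell/a^2$ and $\varphi(s)\asymp La^2\min\{1,sa^2\}$, so
$$T^*\asymp\frac{K\ell}{a^2}+\frac{K(\ell+\ln L)}{La^4}.$$
For small $a$, adding competitors lowers the latency. With $L=K$ and $a^2=1/(4K)$, the optimum is of order $K^2(\ell+\ln K)$, whereas (7) is of order $K^3\ell/J$.

*Scenario 2: power-law scattering.* Let $a_k^2=a^2k^{-\alpha}$, with $\|\theta\|\le1$ and $\ell\le\sqrt K$. With constants depending on $\alpha$,
$$T^*\asymp\frac K{a^4}\times\begin{cases}\ell,&\alpha>1,\\ \ell^{\,2-1/\alpha},&1/2<\alpha<1,\\ \ln(1+\ell),&\alpha=1/2.\end{cases}$$
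To see this, put $y=sa^2$. For $1\le y\lesssim\sqrt K$, we have $\varphi(s)\asymp a^2$ in the first case and $\varphi(s)\asymp a^2y^{1/\alpha-1}$ in the others. The latency can thus grow like $\ln\ln(1/\delta)$ over a wide range of risks, which an analysis as $\delta\to0$ does not reveal.

## V. Conclusion

Formula (2) gives the optimal latency of BA from received power, channel by channel and up to absolute constants, when the SNR before beamforming is bounded and $\delta\le\min\{0.1,1/\ln K\}$. Combining beams helps in two ways. At high beam SNR it screens many directions at once, and at low beam SNR it turns the paths already found into a phase reference.

The results assume an orthonormal codebook and probes with adjustable amplitudes and phases. They do not cover the oversampled codebooks also allowed in [1]. The exact price of not knowing the profile, and the order of $T^*$ for unbounded $\rho$, remain open.

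## Appendix A: Likelihood Ratios

Let $\mathcal F_t$ be generated by the algorithm's random seed and $Y_1,\dots,Y_t$, so that $x_t$ is $\mathcal F_{t-1}$-measurable. For two channels $\theta,\theta'$, let $\Lambda_t$ be the log-likelihood ratio of $\theta$ to $\theta'$ on $\mathcal F_t$. With $u=x_t^{\mathrm H}\theta$ and $v=x_t^{\mathrm H}\theta'$, put
$$d_t=|u-v|\min\{1,|u|+|v|\},\qquad D_t=\sum_{t'\le t}d_{t'}^2.$$

**Lemma 6.** *We have $\mathbb E_\theta\Lambda_n\lesssim\mathbb E_\theta D_n$. For every stopping time $\zeta\le n$ and $p\in\{1,2\}$,*
$$\mathbb E_\theta\min\{1,|\Lambda_\zeta|\}^{2p}\lesssim\mathbb E_\theta\min\{1,D_\zeta\}^p.$$

*Proof.* At signal amplitude $\alpha$, the density of $Y$ is $f_\alpha(y)=e^{-y-\alpha^2}I_0(2\alpha\sqrt y)$. The Bessel ratio $R=I_1/I_0$ satisfies $0\le R(z)\le\min\{1,z/2\}$ and $1-R(z)\lesssim1/z$. Treating $\alpha\le1$ and $\alpha>1$ separately,
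$$|\partial_\alpha\ln f_\alpha(y)|=2\big|\sqrt yR(2\alpha\sqrt y)-\alpha\big|\lesssim\min\{1,\alpha\}(1+|\sqrt y-\alpha|)^2.$$

Condition on $\mathcal F_{t-1}$ and let $\xi_t=\Lambda_t-\Lambda_{t-1}$. If $d_t\le1$, then $|u-v|\le1$. Integrating in $\alpha$ between $|u|$ and $|v|$ gives $|\xi_t|\lesssim d_t(1+|Z_t|)^2$ under either channel. Consequently,
$$0\le\mathbb E_\theta\xi_t=\mathbb E_\theta[\xi_t-1+e^{-\xi_t}]\le\tfrac12(\mathbb E_\theta\xi_t^2+\mathbb E_{\theta'}\xi_t^2)\lesssim d_t^2.$$
If $d_t>1$, then $d_t=|u-v|$, and data processing gives $\mathbb E_\theta\xi_t\le d_t^2$. This proves the first assertion.

For the second, keep only the increments with $t\le\zeta$ and $D_t\le1$, which is a predictable condition. Their sum equals $\Lambda_\zeta$ unless $D_\zeta>1$, an event of probability at most $\mathbb E_\theta\min\{1,D_\zeta\}^p$. Their conditional means and variances sum to $O(\min\{1,D_\zeta\})$, and their conditional fourth moments sum to $O(\min\{1,D_\zeta\}^2)$. For $p=1$, use orthogonality of martingale increments. For $p=2$, use the martingale inequality $\mathbb EX_n^4\lesssim\mathbb E\langle X\rangle_n^2+\sum_t\mathbb E(X_t-X_{t-1})^4$ of [15]. ∎

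Suppose that $\theta,\theta'$ agree outside a set $\mathcal I$ of at most two coordinates, and that their entries in $\mathcal I$ have modulus at most $b$. Then $|u-v|^2\le8b^2\sum_{i\in\mathcal I}|x_{t,i}|^2$, and hence
$$w_t(\theta')+b^2\asymp w_t(\theta)+b^2,\qquad d_t^2\lesssim|u-v|^2\min\{1,w_t(\theta)+b^2\}. \tag{8}$$

## Appendix B: Proof of Lemma 1

We compare each path with a weak path by exchanging their positions. Exchanges of arms are also used in [16]. The case $p=2$ of Lemma 6 is what avoids a logarithmic loss when we sum over amplitude scales.

*Step 1: a typical weak path.* For an index $m$, put
$$X=\sum_{t\le n}|x_{t,\pi(m)}|^2(w_t+\beta),\qquad V=\sum_{t\le n}|x_{t,\pi(m)}|^2,\qquad Q_m=Q_{\pi(m),\pi(m)}.$$
The quantities $\mathbb E[X/(2s)+KV/n+KQ_m]$ sum over $m$ to at most $3K$. We can therefore fix $m\ge K/2$ with
$$\mathbb EX\le12s,\qquad\mathbb EV\le6n/K,\qquad\mathbb EQ_m\le6/K. \tag{9}$$
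Let $b_k=\max\{a_k,a_m\}$. Since $K\le2m$,
$$\min\{1,sb_k^2\}\sum_{j\le k}b_j^2\le2\varphi(s),\qquad kb_k^4\le2W,\qquad kb_k^4\le\frac{2c_0K}n\ \text{ if }b_k^2>\beta. \tag{10}$$
For a position $i$, define
$$G_t(i;\theta)=b_k^2\sum_{t'\le t}|x_{t',i}|^2(w_{t'}(\theta)+b_k^2),\qquad N_k=G_n(\pi(m);\theta).$$
Then
$$N_k\le b_k^2X+\mathbf 1\{b_k^2>\beta\}\,b_k^4V. \tag{11}$$

*Step 2: exchanging two paths.* Fix $k,\pi,\sigma$, and let $i=\pi(k)$. Obtain $\theta'$ from $\theta$ by exchanging paths $k$ and $m$. This operation preserves the law (1). Let $\zeta$ be the first $t$ with $|\Lambda_t|>1$, or $n$ if there is none. Put $\mathcal E_k=\{|\Lambda_\zeta|>1\}$.

Let $f(z)=\min\{1,z\}^p$ with $p\in\{1,2\}$. The increments of $f(G_t(i;\theta'))$ are nonnegative and predictable. On $\{\zeta\ge t\}$, the likelihood ratio on $\mathcal F_{t-1}$ is at most $e$. Changing measure in each increment gives
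$$\mathbb E_\theta f(G_\zeta(i;\theta'))\le e\,\mathbb E_{\theta'}f(G_n(i;\theta')).$$
Under $\theta'$, position $i$ holds path $m$, so the right side averages to $e\,\mathbb Ef(N_k)$. By (8), $D_\zeta\lesssim G_\zeta(i;\theta')+N_k$. Hence $\mathbb Ef(D_\zeta)\lesssim\mathbb Ef(N_k)$, and Lemma 6 with $p=2$ gives
$$\mathbb P(\mathcal E_k)\lesssim\mathbb E\min\{1,N_k\}^2. \tag{12}$$
A change of measure on $\mathcal E_k^c$ likewise gives
$$\mathbb E[Q_k\mathbf 1_{\mathcal E_k^c}]\le e\,\mathbb EQ_m\lesssim1/K. \tag{13}$$

Next obtain $\theta''$ from $\theta$ by flipping $\sigma_k$, and let $\Lambda'',D''$ refer to the pair $(\theta,\theta'')$. By (8), $D''_\zeta$ obeys the same bound as $D_\zeta$. The conditional mean $\nu_k=\mathbb E[\sigma_k\mid\mathcal F_n,\pi,(\sigma_j)_{j\ne k}]$ has modulus $\tanh(|\Lambda_n''|/2)$. Since $\zeta=n$ on $\mathcal E_k^c$, (12) and Lemma 6 with $p=1$ yield
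$$\mathbb E\nu_k^2\lesssim\mathbb E\min\{1,N_k\}\lesssim\min\{1,sb_k^2\}+1/k.$$
The last step uses (9)–(11). By (10),
$$a_k^2\,\mathbb E\nu_k^2\lesssim\varphi(s)/k+\sqrt W\,k^{-3/2}. \tag{14}$$

*Step 3: located paths.* Let $\mathcal L=\{k:\mathbb P(\mathcal E_k\mid\mathcal F_n,\pi)>1/2\}$. Then $\mathbb P(k\in\mathcal L)\le2\mathbb P(\mathcal E_k)$, and (13) gives
$$\mathbb E[Q_k\mathbf 1\{k\notin\mathcal L\}]\lesssim1/K. \tag{15}$$
Write $\min\{1,z\}^2=\int_0^12y\,\mathbf 1\{z\ge y\}\,dy$. By (10),
$$\sum_kb_k^2\min\{1,b_k^2X\}^2\le\int_0^14y\,\varphi(s)\Big(1+\frac X{ys}\Big)dy=2\varphi(s)\Big(1+\frac{2X}s\Big),$$
$$\sum_{k:\,b_k^2>\beta}\min\{1,b_k^4V\}^2\le\int_0^12y\,\frac{2c_0KV}{ny}\,dy=\frac{4c_0KV}n.$$
Together with (9), (11) and (12), these give, for every $v>0$,
$$\mathbb P\Big(\sum_{k\in\mathcal L}a_k^2>v\Big)\le\sum_k\min\Big\{1,\frac{a_k^2}v\Big\}\mathbb P(k\in\mathcal L)\lesssim\frac{\varphi(s)}v+c_0. \tag{16}$$
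Since $\|Q\|\le1$, the paths in $\mathcal L$ contribute to $Q^{1/2}\theta$ a vector of squared norm at most $\sum_{k\in\mathcal L}a_k^2$.

*Step 4: the other paths.* Their contribution is $\sum_k\sigma_kz_k$, where
$$z_k=\mathbf 1\{k\notin\mathcal L\}\,\vartheta_kQ^{1/2}e_{\pi(k)}$$
and $e_j$ is the $j$th unit vector. Each $z_k$ is determined by $(\mathcal F_n,\pi)$, and $\mathbb E\|z_k\|^2\lesssim a_k^2/K$ by (15).

Put $\bar\nu_k=\mathbb E[\sigma_k\mid\mathcal F_n,\pi,\sigma_1,\dots,\sigma_{k-1}]$. The vectors $(\sigma_k-\bar\nu_k)z_k$ are martingale differences in $k$. By (3),
$$\mathbb E\Big\|\sum_k(\sigma_k-\bar\nu_k)z_k\Big\|^2\lesssim\rho\le2\beta. \tag{17}$$
Jensen's inequality gives $\mathbb E\bar\nu_k^2\le\mathbb E\nu_k^2$. By Cauchy–Schwarz and (14),
$$\mathbb E\Big\|\sum_k\bar\nu_kz_k\Big\|\lesssim\frac1{\sqrt K}\sum_k\Big(\sqrt{\frac{\varphi(s)}k}+\frac{W^{1/4}}{k^{3/4}}\Big)\lesssim\sqrt{\varphi(s)}+\sqrt\beta. \tag{18}$$
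Choose $c_0$ small and $v$ a large multiple of $\beta+\varphi(s)$. By (16)–(18) and Markov's inequality, $\|Q^{1/2}\theta\|\le3\sqrt v$ with probability at least $0.95$. ∎

## Appendix C: Proof of Theorem 1

Take a $\delta$-PAC algorithm with $\mathbb E\tau<\infty$, and let $n=\lfloor10\,\mathbb E\tau\rfloor$. It answers correctly within $n$ slots with probability at least $0.8$. An *aborted version* gives up, without answering, at a stopping time no later than $n$. We pad all runs to length $n$ with zero probes. It suffices to show that $n\gtrsim T$.

*Step 1: a correct answer needs energy.* Consider an aborted version that answers correctly with probability at least $1/2$. Let $p_\theta$ be its success probability on $\theta$.

For $k\ge2$, increase the amplitude of path $k$ by $2\Delta_k$, so that it becomes the best. The original answer now has probability at most $\delta$. By data processing, as in [5], the divergence between the two runs is at least $p_\theta\ell-\ln2$. Averaging over (1) and using Lemma 6 and (8),
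$$\ell\lesssim\Delta_k^2\,\mathbb E\sum_{t\le n}|x_{t,\pi(k)}|^2\min\{1,w_t+a_1^2\}.$$
Dividing by $\Delta_k^2$ and summing over $k$ gives, for an absolute $c_1\in(0,1]$,
$$\mathbb E\sum_{t\le n}\min\{1,w_t+a_1^2\}\ge2c_1B. \tag{19}$$
In particular, $n\ge2c_1B$. Probes with at most $J$ nonzero entries have $w_t\le Ja_1^2$, so (19) also proves (7).

If $na_1^2\ge c_1B$, the theorem follows from (4). Assume otherwise. Then every such aborted version satisfies
$$\mathbb E\sum_tw_t\ge c_1B. \tag{20}$$

*Step 2: an observable energy counter.* Call $k$ *affordable* if $ka_k^4>c_0K/n$. Let $\beta$ be the largest of $n^{-1/2}$ and the powers $a_k^2$ of the affordable paths.

Let $k^\circ$ attain $W$, so that $a_{k^\circ}^2\ge\sqrt{W/K}$. If $k^\circ$ is not affordable, then $n^{-1/2}\ge\sqrt{W/K}$. Thus condition 1 of Lemma 1 holds in either case. We show that
$$n\gtrsim\Psi(\beta). \tag{21}$$
Put $S_0=22\beta n$ and $S_*=c_1B/7$. If $S_*<2S_0$, then $\Psi(\beta)\le B/\beta\lesssim n$. So assume $S_*\ge2S_0$.

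The statistic $U_t=1-2e^{-Y_t}$ lies in $[-1,1]$. Given $\theta$ and $\mathcal F_{t-1}$, its mean is
$$\omega_t=1-\exp(-|x_t^{\mathrm H}\theta|^2/2)\in[w_t/3,w_t].$$
Let $\zeta(S)$ be the first $t\le n$ with $\sum_{t'\le t}U_{t'}\ge S$, or $\infty$ if there is none. For $S\ge1$, optional stopping shows that the version aborted at $\min\{\zeta(S),n\}$ has
$$\mathbb E\sum_tw_t\le3(S+1)\le6S.$$
For $S=S_*$ this is less than $c_1B$. By (20), that version succeeds with probability below $1/2$. Therefore
$$\mathbb P(\zeta(S_*)\le n)\ge0.3. \tag{22}$$

*Step 3: each doubling takes time.* Let $S\ge S_0$. If $\zeta(2S)\le n$, let $Q$ be the average of $x_tx_t^{\mathrm H}$ over $\zeta(S)<t\le\zeta(2S)$. Otherwise let $Q=0$. Apply Lemma 1 with $s=12S/K$ to the version aborted at $\min\{\zeta(2S),n\}$. Except with probability $0.05$,
$$\theta^{\mathrm H}Q\theta\lesssim\beta+\varphi(S/K).$$

By Kolmogorov's inequality, all partial sums of $U_t-\omega_t$ have modulus at most $5\sqrt n$, except with probability $0.04$. Since $S\ge22\sqrt n$, in that case, if $\zeta(2S)\le n$,
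$$(\zeta(2S)-\zeta(S))\,\theta^{\mathrm H}Q\theta\ge\sum_{\zeta(S)<t\le\zeta(2S)}\omega_t\ge S-1-10\sqrt n\ge S/2.$$
Combine these bounds with (22). For each $S\in[S_0,S_*/2]$, with probability at least $0.2$,
$$\zeta(S_*)\le n\quad\text{and}\quad\zeta(2S)-\zeta(S)\ge\frac{cS}{\beta+\varphi(S/K)}.$$
The time intervals for $S=2^iS_0$ are disjoint. Summing their expected lengths on $\{\zeta(S_*)\le n\}$ gives
$$n\gtrsim\int_{S_0}^{S_*/2}\frac{dS}{\beta+\varphi(S/K)}.$$
The integral over $[0,S_0]$ is at most $22n$. The integrand is nonincreasing and $S_*\asymp B$, so (21) follows.

*Step 4: the seed.* Suppose that some path is affordable, and let $k$ be the first. Then $K/(ka_k^4)\lesssim n$. Also $a_k^4>c_0/n$, so $\beta\lesssim a_k^2$. Together with (21) and $n\gtrsim B$, this gives $n\gtrsim T$.

If no path is affordable, then $\beta=n^{-1/2}$. By (21), (3) and $B\ge K/\sqrt W$,
$$n\gtrsim\int_0^B\frac{dS}{n^{-1/2}+2WS/K}\ge\frac K{2W}\ln\big(1+\sqrt{nW}\big).$$
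Treating $nW\le1$ and $nW>1$ separately gives $nW\gtrsim K$. Hence $K/(k^\circ a_{k^\circ}^4)\lesssim n$ and $\beta\lesssim\sqrt{W/K}\le a_{k^\circ}^2$. We conclude as before, with $k=k^\circ$. ∎

## Appendix D: Proofs of Lemmas 2–5

### A. Proof of Lemma 2

(i) In round $h\ge1$, estimate all active scores within $\epsilon_h=(3/4)^h\epsilon/6$, each with risk $\eta_h=2^{-h}\eta/3$. Keep the better half, rounded up. The top score falls by more than $2\epsilon_h$ only if its own estimate is inaccurate or at least half of the estimates are. By Markov's inequality this has probability at most $3\eta_h$. The losses, risks and costs sum to the stated bounds.

(ii) In round $h\ge1$, use accuracy $\epsilon_h=2^{-h}\epsilon_0$ and risk $\eta_h=\eta/(6h^2)$. Choose a pivot by (i), and estimate all active scores afresh. Delete each beam whose estimate is more than $2\epsilon_h$ below the pivot's. Stop when one beam remains.

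Call a round bad if (i) fails, or if the estimate of the pivot or of the best beam is inaccurate. Some round is bad with probability at most $\eta$. Otherwise the best beam is never deleted.

A beam whose gap exceeds $5\epsilon_h$ survives a good round only if its own estimate is inaccurate, which has probability at most $1/60$. The cost per beam in round $h$ is $O(\gamma4^h\epsilon_0^{-2}\ln(h/\eta))$. Every gap exceeds $5\epsilon_h$ after $O(\ln K)$ rounds. Up to and including the first bad round, the expected cost of path $k\ge2$ is thus
$$O\big(\gamma(\epsilon_0^{-2}+\Delta_k^{-2})(\ln(1/\eta)+\ln\ln3K)\big).$$
The best beam at most doubles the total. Finally, $|S|\epsilon_0^{-2}\lesssim|S|+H$, and Markov's inequality completes the proof. ∎

### B. Proof of Lemma 3

For a probe with signal $v$, the variable $Y-1$ has mean $|v|^2$ and centered $L^4$ norm $O(1+|v|)$. Averaging $m$ copies multiplies this bound by $O(m^{-1/2})$. Since $P(1+|u|)\lesssim P+|u|^2$, a median of averages of $O(P^{-2})$ probes of $r$ gives the calibration.

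Suppose it is accurate. If $|u|^2\ge P$, then $\hat\mu\ge0.8P$. If $\hat\mu\ge P/2$, then $8/11\le|u|^2/\hat\mu\le4/3$, which gives the bounds on $|\kappa|$.

For (i), probe $(r+\mathrm i^le_j)/2$ for $l=0,1,2,3$, and call the observations $Y^{(l)}$. By polarization, $\hat\mu^{-1/2}\sum_l\mathrm i^lY^{(l)}$ has mean $\kappa\theta_j$. Its centered $L^4$ norm is
$$O\big((1+|u|+|\theta_j|)/\sqrt{\hat\mu}\big)=O\big((1+|\theta_j|)/\sqrt P\big).$$
Averaging proves (i).

For (ii), part (i) gives $\hat z$ with $|\hat z-\kappa\theta_j|\le\epsilon(1+|\theta_j|)/10$ with probability at least $3/4$. Report $\min\{2,|\hat z|\}$. If $|\theta_j|\le4$, the error is at most $\epsilon/2$. If $|\theta_j|>4$, both the report and the score equal 2. ∎

### C. Proof of Lemma 4

Given the calibration, the beams are treated independently. Take $c_2$ small and apply Chebyshev's inequality. An activated beam of amplitude at least $b$ survives all rounds with probability at least $1/2$. A beam of amplitude at most $b/4$ survives each round with probability at most $1/4$.

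The expected number of survivors is therefore at most $p(q+K4^{-h_0})\le2pq$. The expected cost is at most a constant times
$$\frac p{Pb^2}\Big(K\sum_{h\ge1}2^h4^{1-h}+q2^{h_0}\Big)\lesssim\frac{pK}{Pb^2}.$$

Consider the total power of the survivors with $b^2\le|\theta_j|^2\le\beta$. Its mean is at least $\Phi/2$, and its variance is at most $\beta$ times its mean. It is thus at least $\Phi/4$, except with probability $8\beta/\Phi$.

Let $z$ be the restriction of $\kappa\theta$ to the survivors. The variable $\|\hat z-z\|^2$ has mean at most $2pqc_2^2b^2\le\Phi/50$ and variance at most $2pqc_2^4b^4\lesssim\beta\Phi$. It is thus at most $\Phi/25$, except with probability $O(\beta/\Phi)$.

On both events, $\|z\|^2\ge0.16\Phi$, so $\|\hat z-z\|\le\|z\|/2$. The projection of $z$ onto $\hat z$ then has squared norm at least $\frac34\|z\|^2$. Dividing by $|\kappa|^2$ gives $|r'^{\mathrm H}\theta|^2\ge3\Phi/16$. ∎

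### D. Proof of Lemma 5

We combine random tree splitting [17] with a power-only version of the one-sparse search of [18]. Give beam $j$ the mass $m_j=1+|\theta_j|^2$. For a set $G$, let $m(G)$ be its total mass and let $V(G)=m(G)-\max_{j\in G}m_j$. The function $V$ is monotone under inclusion.

*Locating a dominant beam.* Let $*$ be the strongest beam of $G$. Suppose $V(G)\le\epsilon|\theta_*|^2$ with $\epsilon\le1/8$, and $|G|\ge2$. Draw independent signs $\sigma_j$ and independent weights $y_j$ uniform on $[0,1]$. Probe
$$|G|^{-1/2}\sum_{j\in G}\sigma_je_j\qquad\text{and}\qquad|G|^{-1/2}\sum_{j\in G}\sigma_jy_je_j,$$
obtaining $Y$ and $Y'$. Keep the beams with $|y_j-\sqrt{Y'/Y}|\le4\epsilon^{1/3}$.

The numbers $\sqrt{|G|Y}$ and $\sqrt{|G|Y'}$ estimate $|\theta_*|$ and $y_*|\theta_*|$ with mean squared error at most $V(G)+1\le2V(G)$. Except with probability $4\epsilon^{1/3}$, both errors are at most $\epsilon^{1/3}|\theta_*|$. In that case $*$ is kept, and every kept beam satisfies $|y_j-y_*|\le8\epsilon^{1/3}$. Any other beam satisfies this inequality with probability at most $16\epsilon^{1/3}$. By Markov's inequality, the new set has $V\le\epsilon^{7/6}|\theta_*|^2$, except with further probability $16\epsilon^{1/6}$.

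Start from a small absolute $\epsilon=\epsilon_1$, and repeat with $\epsilon\mapsto\epsilon^{7/6}$. Stop when at most one beam remains, or after a round with $\epsilon\le(2000K)^{-3}$. This takes $O(\ln\ln3K)$ slots. If initially $V(G)\le\epsilon_1|\theta_*|^2$, it isolates $*$ with probability at least $0.9$. If it isolates no beam, return any member of $G$.

*Testing a group.* Probe $|G|^{-1/2}\sum_{j\in G}\sigma_je_j$ repeatedly with fresh signs. Call $G$ *quiet* if fewer than a quarter of the observations reach $A^2/|G|$.

If $G$ contains a beam of amplitude at least $A$, each observation reaches this level with probability at least $1/2$, because $\max_\pm|z\pm z'|\ge|z'|$. If $m(G)\le A^2/8$, the probability is at most $1/8$ by Markov's inequality. Put $D=\lceil2\log_2K\rceil+6$. With $O(\ln(D/\eta))$ probes, the test errs in either case with probability at most $\eta/(D+1)$.

*The procedure.* Assign the beams independent uniform $D$-bit labels, and start with the group of all beams. To process a nonempty group, run the locating routine, move its output to the list, and test the remainder. Discard the remainder if it is empty or quiet. Otherwise split it by the next label bit and process both parts, aborting if no bit is left.

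The best beam takes part in at most $D+1$ tests, which proves the first assertion. With probability at least $0.99$ all labels differ, and then there is no abort.

*Cost.* Put $c_3=\epsilon_1/32$. Call a label prefix *crowded* if the set of all beams with that prefix has $V>c_3A^2$. We have $V(G)^2\le\sum_{j\ne j'\in G}m_jm_{j'}$, and the total mass is $\mu A^2$ with $\mu\ge1$. The expected number of crowded prefixes is therefore at most
$$\sum_{d\ge0}\min\{2^d,\,2^{-d}(\mu/c_3)^2\}\lesssim\mu.$$

Consider a group at an uncrowded prefix. If $|\theta_*|^2\ge A^2/32$, then $*$ is removed with probability at least $0.9$, which leaves mass at most $c_3A^2$. Otherwise the whole group has mass at most $1+A^2/16\le A^2/8$. In either case it is split with probability at most $1/4$.

Extensions of uncrowded prefixes are uncrowded, so such a group generates at most two processed groups in expectation, counting itself. Hence $O(\mu)$ groups are processed in expectation. Each adds one beam to the list and costs $O(\ln(1/\eta)+\ln\ln3K)$ slots. ∎
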